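# A phase transition in the bagging of cross-validated classifiers

Claude

*Autonomous unpublished manuscript*

**Summary.** Bagging with replacement can make a standard, consistent classifier inconsistent, and the change can be abrupt. Suppose that the order of a $k$-nearest-neighbour classifier is chosen in each resample by leave-one-out least squares cross-validation, from a range that grows, but more slowly than the resample size. If the limiting sampling fraction is below $\log 2$, the bagged classifier attains the Bayes risk. If it lies in $(\log 2,1]$, as for the ordinary bootstrap, then with probability tending to 1 the bagged classifier coincides with the unbagged one-nearest-neighbour classifier. This holds for every pair of overlapping populations with densities in Euclidean space, and in separable metric spaces under a differentiation condition when distances are not tied. There is no such transition without replacement. We also treat $V$-fold cross-validation, stacking and, when the Bayes boundary has probability 0, tuning by error rate. Above the same threshold, bagged cross-validated Gaussian kernel classifiers are inconsistent in every noisy Euclidean problem with densities. For univariate densities, so is Breiman's original scheme for bagging pruned trees.

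*Keywords:* Bayes risk; Bootstrap; Classification tree; Consistency; Cross-validation; Nearest neighbour; Stacking; With-replacement sampling

## 1. Introduction

Bagging (Breiman, 1996a) treats a classifier as a black box, runs it on many resamples and takes a vote. Hall and Samworth (2005) determined what this does to an inconsistent rule, the one-nearest-neighbour classifier. With-replacement resamples containing more than $\log 2\approx 69\%$ as many data as the sample leave its limiting risk unchanged, whereas vanishing sampling fractions can make it consistent. We study the converse question: what does bagging do to a classifier that is already consistent?

Existing theory is reassuring. Subsampling without replacement preserves the consistency of any classifier (Biau *et al*., 2008). Moreover, the two kinds of resampling have repeatedly been found to be asymptotically interchangeable, once their sampling fractions are matched. See Buja and Stuetzle (2006) and Friedman and Hall (2007) for smooth statistics, and Hall and Samworth (2005), Biau and Devroye (2010) and Samworth (2012) for nearest neighbours. One can contrive an exception by instructing a classifier to misbehave when it sees tied data. The issue is whether procedures in ordinary use are affected.

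We show that they are. Take the $k$-nearest-neighbour classifier, with $k$ chosen by leave-one-out least squares cross-validation, and bag the whole procedure. The limiting risk is a step function of the sampling fraction. It equals the Bayes risk below $\log 2$ and the one-nearest-neighbour risk above $\log 2$. The position of the step does not depend on the dimension or on the populations, provided that they overlap and satisfy two conditions that are automatic for Euclidean densities. The ordinary bootstrap can therefore almost double the limiting risk of a consistent classifier.

The mechanism is as follows. A point that is held out for validation may have copies in the training set. If it has, a rule based on ranks of distances is scored, in effect, on its agreement with the nearest neighbour. Cross-validation thus estimates a weighted average of true risk and disagreement with the one-nearest-neighbour classifier. The second weight exceeds the first precisely when the sampling fraction exceeds $\log 2$. Showing that no intermediate value of $k$ is chosen on either side of this point requires an inequality for Poisson multiplicities.

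That duplicates distort model selection has long been recognized. Silverman (1986) noted that tied data can drive a cross-validated bandwidth to 0. Steck and Jaakkola (2004), Binder and Schumacher (2008) and Janitza *et al*. (2016) documented the excess complexity of models selected from bootstrap samples, and Coyle and van der Laan (2018) discussed the difficulty for stacked estimators. The division of bootstrap error between points inside and outside the resample is from Efron (1983), and our local approximation adapts the thinning argument of Hall and Samworth (2005). To our knowledge, the sharp population-free threshold is new, as are the limits of the tuned and bagged classifiers and the fact that voting does not repair the damage.

## 2. Definitions of classifiers, and basic properties

### 2.1. Populations and error rates

Let $(Z,J),(Z_1,J_1),\ldots,(Z_n,J_n)$ be independent and identically distributed. The datum $Z$ takes values in a separable metric space and has distribution $\mu$. Its mark $J$ is 1 or 0 according to whether it comes from population $\Pi_X$ or $\Pi_Y$. Put $q(z)=P(J=1\mid Z=z)$, and let $B(z,r)$ denote a closed ball. We assume throughout that

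$$r\mapsto\mu\{B(z,r)\}\text{ is continuous on }[0,\infty)\text{ and vanishes at }0,\text{ for each }z,\tag{2.1}$$

$$\frac1{\mu\{B(z,r)\}}\int_{B(z,r)}|q-q(z)|\,d\mu\to0\quad\text{as }r\downarrow0,\text{ for }\mu\text{-almost all }z,\tag{2.2}$$

$$\sigma^2\equiv E[q(Z)\{1-q(Z)\}]>0.\tag{2.3}$$

Conditions (2.1) and (2.2) hold whenever $\mu$ has a density in $\mathbb R^d$, with no smoothness required. In any separable metric space, (2.2) holds if $q$ is continuous; see Cérou and Guyader (2006) and Pestov (2025) for discussion of this condition. Condition (2.3) says that the populations overlap.

Write $\varepsilon(z)=\min\{q(z),1-q(z)\}$, and call the less probable mark at $z$ the *minority* mark. The risk of a classifier is its probability of misclassifying $Z$, averaged over the training data. The Bayes risk and the limiting one-nearest-neighbour risk (Cover and Hart, 1967; Devroye, 1981) are

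$$\mathrm{err}_{\rm Bayes}=E\{\varepsilon(Z)\},\qquad \mathrm{err}_{\rm NN}=2\sigma^2 .$$

*Regret* is risk minus $\mathrm{err}_{\rm Bayes}$, and a classifier is *consistent* if its regret tends to 0. We call the problem *noisy* if $P\{0<\varepsilon(Z)<\frac12\}>0$, or equivalently if $\mathrm{err}_{\rm NN}>\mathrm{err}_{\rm Bayes}$.

### 2.2. Tuned and bagged classifiers

For a training set $\mathcal T$, let $\hat q_k(z\mid\mathcal T)$ be the average mark of the $k$ members nearest to $z$, with copies counted separately. Draw a resample $\mathcal T^*$ of size $m\le n$ from the pooled sample, where $m\to\infty$ and $m/n\to l\in[0,1]$. Let $k_n\to\infty$ with $k_n/m\to0$, and choose $\hat k\in\{1,\ldots,k_n\}$ to minimize

$$\mathrm{CV}(k)=\operatorname{ave}_s L\{J_{i(s)},\hat q_k(Z_{i(s)}\mid\mathcal T_s)\}.\tag{2.4}$$

The average is over validation items $s$, each consisting of an index $i(s)$ and a training set $\mathcal T_s$. We consider three schemes.

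(a) *Leave-one-out.* The items are the $m$ members of $\mathcal T^*$, and $\mathcal T_s$ is $\mathcal T^*$ with that one member removed.

(b) *$V$-fold*, for fixed $V\ge2$. The members of $\mathcal T^*$ are divided at random into $V$ folds of as nearly equal size as possible, and $\mathcal T_s$ omits the fold containing $s$.

(c) *Validation on the original sample*, for with-replacement resampling. The items are the $n$ original data, and $\mathcal T_s=\mathcal T^*$. Breiman (1996a) used this scheme to prune his bagged trees.

We speak of *least squares tuning* if $L(j,u)=(j-u)^2$, and of *error rate tuning* if $L(j,u)=|j-I(u>\frac12)|$. For error rate tuning only, we assume that

$$P\{q(Z)=\tfrac12\}=0.\tag{2.5}$$

A resample votes for $\Pi_X$ at $z$ if $\hat q_{\hat k}(z\mid\mathcal T^*)>\frac12$. Let $P^*$ and $E^*$ denote probability and expectation given the original sample. The *bagged classifier* assigns $z$ to $\Pi_X$ if the $P^*$-probability of this vote exceeds $\frac12$. Thus the number of resamples is infinite, and $\hat k$ is recomputed in each.

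For with-replacement resampling, define the *effective sampling fraction*

$$\lambda=l\ \text{ in schemes (a) and (c)},\qquad\lambda=l(1-1/V)\ \text{ in scheme (b)},$$

and put $\rho=e^{-\lambda}$. This is the limiting probability that a validation item has no copy in its training set. For without-replacement resampling take $\lambda=0$.

### 2.3. Resampling without replacement

The following benchmark is in the spirit of results of Li (1984) and Biau *et al*. (2008). All proofs are in Appendix A.

*Theorem 1.* Use scheme (a) or (b), with least squares tuning or, under (2.5), error rate tuning. The tuned classifier computed from the original sample is consistent. So is its without-replacement bagged version, for every $l\in[0,1]$.

## 3. Bagging with replacement

### 3.1. Main result

From now on resampling is with replacement.

*Theorem 2.* Assume (2.1)–(2.3), and use least squares tuning with any of schemes (a)–(c).

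(i) If $\lambda<\log2$, then $\hat k\to\infty$ in probability and the risk of the bagged classifier converges to $\mathrm{err}_{\rm Bayes}$.

(ii) If $\lambda>\log2$, then $P(\hat k=1)\to1$. With probability tending to 1, the bagged classifier agrees with the one-nearest-neighbour classifier for the original sample at every $z$ that has a unique nearest neighbour. Its risk converges to $\mathrm{err}_{\rm NN}$.

For $V$-fold cross-validation the critical value of $l$ is $V\log(2)/(V-1)$, which is 0.77 for 10 folds and 0.87 for five. With full size resamples, therefore, the bagged classifier is always consistent if two or three folds are used. It is inconsistent in every noisy problem if four or more are used.

The threshold is free of the populations because of the form of the limiting criterion. Let $W_j$ be the weight that $\hat q_k$ gives to the $j$th nearest *distinct* training point, in the large sample limit. We shall show that

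$$\mathrm{CV}(k)\to\sigma^2\Big\{1+E\sum_jW_j^2-2(1-\rho)EW_1\Big\}\tag{3.1}$$

in probability, and that $E\sum_jW_j^2\ge EW_1$ for every $k$. The limit is therefore at least $\sigma^2\{1+(2\rho-1)EW_1\}$, with equality at $k=1$ and as $k\to\infty$. The sign of $2\rho-1$ decides which end of the range is chosen.

### 3.2. Tuning by error rate

Error rate tuning can fail at smaller sampling fractions. Define

$$\varepsilon_\lambda=1-\tfrac12e^\lambda,\qquad R(l,\varepsilon)=(1-2\varepsilon)\,P\Big\{\sum_{j\ge1}(1-e^{-l})e^{-l(j-1)}\xi_j>\tfrac12\Big\},$$

where $l>0$ and the $\xi_j$ are independent 0–1 variables with mean $\varepsilon$. The function $R$ is the local regret that Hall and Samworth (2005) found for the bagged one-nearest-neighbour classifier. It is positive for $0<\varepsilon<\frac12$, and equals $\varepsilon(1-2\varepsilon)$ when $l\ge\log2$.

*Theorem 3.* Assume (2.1)–(2.3) and (2.5), and use error rate tuning with any of schemes (a)–(c).

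(i) If $\varepsilon(Z)<\varepsilon_\lambda$ almost surely, the bagged classifier is consistent.

(ii) If $P\{0<\varepsilon(Z)\le\varepsilon_\lambda\}=0$, then $P(\hat k=1)\to1$ and the regret converges to $E[R\{l,\varepsilon(Z)\}]>0$. In particular, if $\lambda\ge\log2$ then the risk converges to $\mathrm{err}_{\rm NN}$.

(iii) If $\lambda>\log(\mathrm{err}_{\rm NN}/\mathrm{err}_{\rm Bayes})$, the lower limit of the regret is positive.

When $\varepsilon(z)$ is a constant $\varepsilon$, as for randomly corrupted labels, parts (i) and (ii) locate the transition exactly, at $\lambda=\log\{2(1-\varepsilon)\}$. Letting $\varepsilon\downarrow0$ shows that $\log2$ cannot be reduced in part (ii). Letting $\varepsilon\uparrow\frac12$ shows that consistency holds for all the populations in the theorem if and only if $l=0$.

For the two univariate examples of Hall and Samworth (2005), the risks reported there give values of about 0.35 and 0.29 for the bound in part (iii).

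### 3.3. Stacking

Instead of selecting one $k$, we may minimize (2.4) over the estimators $\hat q_\pi=\sum_{k\le k_n}\pi_k\hat q_k$, where $\pi$ is a probability vector. This is stacking (Wolpert, 1992; Breiman, 1996b). It amounts to tuning all non-negative, non-increasing weights on the first $k_n$ neighbours.

*Theorem 4.* Assume (2.1)–(2.3) and $l>0$, and choose $\hat\pi$ by least squares tuning with any of schemes (a)–(c). Then

$$\hat q_{\hat\pi}(Z\mid\mathcal T^*)-\{(1-\rho)\,\hat q_1(Z\mid\mathcal T^*)+\rho\,q(Z)\}\to0\tag{3.2}$$

in probability. If also $P\{0<\varepsilon(Z)=\varepsilon_\lambda\}=0$, the regret of the bagged classifier converges to

$$E\big[R\{l,\varepsilon(Z)\}\,I\{\varepsilon(Z)>\varepsilon_\lambda\}\big].$$

The limiting weight on the nearest neighbour is thus determined by the resampling plan alone. Suppose that $\varepsilon(Z)$ has positive probability of lying in each interval $(\frac12-\theta,\frac12)$, as when smooth densities cross at a non-zero angle. Then the limiting regret in the theorem is positive, however small $l>0$ may be.

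## 4. Other classifiers

### 4.1. Kernel classifiers

In $\mathbb R^d$, replace $\hat q_k$ by the average of the training marks with weights proportional to $\exp(-\|z-Z_i\|^2/h^2)$. At $h=0$ use the limit, which is $\hat q_1$. Choose $\hat h\in[0,h_n]$ to minimize (2.4), where $h_n\to0$.

*Theorem 5.* Suppose that $\mu$ has a density and that the problem is noisy. Use least squares tuning with any of schemes (a)–(c). If $\lambda>\log2$, the regret of the bagged kernel classifier has a positive lower limit.

### 4.2. Pruned trees

Let the data be univariate, and let $z_1<\cdots<z_N$ be the distinct points of the resample. A vector $y\in\{0,1\}^N$ defines the classifier that predicts $y_j$ wherever $z_j$ is the nearest of these points. An *ordinal library* is a set of such vectors that

(i) is determined by the left-to-right sequence of marks and multiplicities,

(ii) contains the vector of marks itself, and

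(iii) has at most $\exp(b_n)$ members, where $b_n=o(n)$ is non-random.

The main example is the cost–complexity sequence of subtrees of a classification tree (Breiman *et al*., 1984), grown with midpoint splits until its leaves are pure.

*Theorem 6.* Suppose that $\mu$ has a density on $\mathbb R$ and that $l>\log2$. In each resample, choose the member of an ordinal library that makes fewest errors on the original sample. Then the bagged classifier and the one-nearest-neighbour classifier agree at $Z$ with probability tending to 1, and the risk converges to $\mathrm{err}_{\rm NN}$.

Fully grown univariate trees are nearest neighbour classifiers, so the corresponding statement without pruning follows from Hall and Samworth (2005). Theorem 6 shows that the pruning step in Breiman's algorithm has asymptotically no effect in this setting.

### 4.3. Arbitrary procedures

A weaker conclusion needs no structure at all. For a function $u$, put $S_n(u)=n^{-1}\sum_i\{J_i-u(Z_i)\}^2$.

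*Theorem 7.* Assume (2.1)–(2.3) and $l>\log2$. Let $\hat q^*$ be any $[0,1]$-valued estimator, computed for each resample, such that

$$E^*S_n(\hat q^*)\le E^*S_n\{\hat q_1(\cdot\mid\mathcal T^*)\}+o_p(1).\tag{4.1}$$

Then its bagged average $\bar q=E^*\hat q^*$ satisfies

$$\Big[\frac1n\sum_i\{\bar q(Z_i)-q(Z_i)\}^2\Big]^{1/2}\ge\sigma\{1-(2e^{-l})^{1/2}\}-o_p(1).$$

Condition (4.1) holds for least squares selection under scheme (c) from any library containing $\hat q_1$. It also holds for any procedure whose expected squared error exceeds that of $\hat q_1$ by at most $o(1)$ uniformly over all distributions, as is seen by applying that guarantee to the empirical distribution. A distribution-free guarantee of this kind therefore forces the bagged fitted values to be inconsistent.

## 5. Consequences for practice

### 5.1. Bootstrap estimators of risk

To assess a procedure by the bootstrap, one normally repeats every step of it in each resample. Efron's (1983) bias-corrected estimator adds to the apparent error the bootstrap mean of the difference between a resample fit's errors on the original sample and on the resample. The leave-one-out bootstrap scores each datum using only resamples that omit it (Efron and Tibshirani, 1997). The 0.632 estimator averages the latter with the apparent error, using weights 0.632 and 0.368.

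*Corollary 1.* Assume (2.1)–(2.3), take $m=n$, and tune $\hat q_k$ by least squares, using scheme (a), or scheme (b) with $V\ge4$. The mean-squared prediction error of the estimator tuned on the original sample converges to $\sigma^2$. Its bias-corrected, leave-one-out bootstrap and 0.632 estimators converge in probability to $(1+2/e)\sigma^2$, $2\sigma^2$ and $1.632\sigma^2$ respectively.

The relative errors are therefore 74%, 100% and 63%, whatever the populations.

### 5.2. A remedy, and open cases

A familiar precaution is sufficient for nearest neighbours.

*Corollary 2.* Modify scheme (a) by deleting every copy of the validation point from its training set. Then the bagged $k$-nearest-neighbour classifier is consistent for every $l\in[0,1]$, with least squares tuning or, under (2.5), error rate tuning.

We have not settled the critical case $\lambda=\log2$ of theorem 2, nor the behaviour of trees in more than one dimension. Theorem 7 concerns only fitted values at the data, and makes no claim about risk at a new point.

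## Appendix A: Technical details

We call the resampled indices, together with any allocation to folds, the *design*. It is independent of the data. Almost every $z$ lies in the support of $\mu$ and satisfies (2.2), and we consider only such points.

### A.1. The local limit

Let $Z_{(1)},Z_{(2)},\ldots$ be $N$ independent data ordered by distance from $z$, and fix $T$. Given the distance to $Z_{(T+1)}$, the first $T$ points, taken in random order, are independent draws from $\mu$ restricted to the ball of that radius. The radius tends to 0 in probability as $N\to\infty$, so (2.2) gives

$$E|q(Z_{(j)})-q(z)|\to0,\qquad 1\le j\le T.\tag{A.1}$$

The first $T$ marks are therefore asymptotically independent with mean $q(z)$. In particular, the one-nearest-neighbour risk tends to $2\sigma^2$.

The limiting model is as follows. Given $Z=z$, let $I_0,I_1,\ldots$ be independent 0–1 variables with mean $q(z)$. Independently, let $D_0,D_1,\ldots$ be independent, where $D_0$ is Poisson($\lambda$) and $D_j$, $j\ge1$, is Poisson($\lambda$) conditioned to be positive. When $\lambda=0$, take $D_j=1$ for $j\ge1$.

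Form the sequence consisting of a block of $D_0$ copies of $I_0$, then $D_1$ copies of $I_1$, and so on. Let $F_k$ be the average of its first $k$ terms, and let $G_k$ be the same average with the block of $I_0$ omitted. By the strong law both tend to $q(Z)$, and we put $F_\infty=G_\infty=q(Z)$.

Abbreviate $\hat q_k(Z_{i(s)}\mid\mathcal T_s)$ to $\hat q_{k,s}$.

*Lemma 1.* For fixed $K$ and bounded measurable $\psi$,

$$\operatorname{ave}_s\psi(Z_{i(s)},J_{i(s)},\hat q_{1,s},\ldots,\hat q_{K,s})\to E\psi(Z,I_0,F_1,\ldots,F_K)$$

in probability.

*Proof.* Define the type of an index to be the vector of its numbers of copies in the folds, with a single fold in schemes (a) and (c). With replacement and $l>0$, the types of any fixed set of indices are asymptotically independent, with independent Poisson components. Hence the proportion of indices of each type converges in probability. In the other cases, the proportion of resample members having a second copy tends to 0.

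Choose items $s$ and $s'$ independently and uniformly. Their indices differ with probability tending to 1. The numbers of copies of these indices in their respective training sets are asymptotically independent and Poisson($\lambda$). For scheme (a), this uses the fact that a size-biased Poisson variable, minus 1, is Poisson.

Condition on the design, on $s$ and $s'$, and on $Z_{i(s)}=z$ and $Z_{i(s')}=z'\ne z$. The data at the other distinct resampled indices are independent and identically distributed, and their number diverges in probability. The $T$ nearest to $z$ and the $T$ nearest to $z'$ form disjoint sets with probability tending to 1.

By exchangeability, the types of these points are sampled without replacement from the list of types, independently of positions and marks. They are therefore asymptotically independent, and (A.1) applies to the marks. Discard the points with no copy in the relevant training set, and let $T\to\infty$. The two items then yield, in the limit, independent copies of the limiting model. So the first two moments of the average converge to $E\psi$ and $(E\psi)^2$. ∎

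### A.2. Uniform convergence of the criterion

*Lemma 2.* For a uniformly chosen item $s$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}E\max_{K\le k\le k_n}|\hat q_{k,s}-q(Z_{i(s)})|=0.$$

The same holds for $\hat q_k(Z\mid\mathcal T^*)-q(Z)$.

*Proof.* The training set contains $O_p(1)$ copies of the validation point, and deleting them changes $\hat q_{k,s}$ by $O_p(1)/k$. Delete them, and condition on the design, on $s$ and on $Z_{i(s)}=z$. Let $a_i$ be the remaining multiplicities and $M=\sum a_i$. Since $E\sum a_i^2\le2m$ and $P(M\ge m/3)\to1$, we have $\sum a_i^2/M=O_p(1)$.

Let $U_i$ be the $\mu$-measure of the closed ball about $z$ whose radius is the distance to $Z_i$. By (2.1) it is uniform on $[0,1]$. Put

$$A(t)=\sum a_iI(U_i\le t),\qquad A_1(t)=\sum a_iJ_iI(U_i\le t).$$

Their means are $Mt$ and $Mt\,q_t$, where $q_t\to q(z)$ as $t\downarrow0$ by (2.2). Each has variance at most $t\sum a_i^2$.

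Fix $\theta\in(0,\frac12)$ and let $t_j=(1+\theta)^jK/(2M)$, for those $j\ge0$ with $t_j\le1$. By Chebyshev's inequality, summed over $j$,

$$|A(t_j)-Mt_j|\le\theta Mt_j,\qquad|A_1(t_j)-Mt_jq_{t_j}|\le\theta Mt_j\quad\text{for all }j,\tag{A.2}$$

except with probability at most $C\theta^{-3}K^{-1}\sum a_i^2/M$.

On this event, for large $n$, each $k\in[K,k_n]$ lies in an interval $[A(t_j),A(t_{j+1})]$ with $t_j\le2k_n/M\to0$. The sum of the first $k$ marks then lies between $A_1(t_j)$ and $A_1(t_{j+1})$. Their average is thus $q(z)+O(\theta)+o(1)$, uniformly in $k$. Let $n\to\infty$, $K\to\infty$ and $\theta\downarrow0$ in turn, and use bounded convergence. The argument for a new datum is the same. ∎

For a probability measure $\pi$ on the compact set $\{1,2,\ldots,\infty\}$, put $F_\pi=\sum\pi_kF_k$, $G_\pi=\sum\pi_kG_k$ and $\Gamma(\pi)=EL(I_0,F_\pi)$. Write $\Gamma(k)$ when $\pi$ is a point mass at $k$.

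*Lemma 3.* For least squares tuning, $\Gamma$ is weakly continuous and $\sup_\pi|\mathrm{CV}(\pi)-\Gamma(\pi)|\to0$ in probability, the supremum being over $\pi$ supported on $\{1,\ldots,k_n\}$. For error rate tuning under (2.5), the same statements hold for point masses.

*Proof.* Replace $\hat q_{k,s}$ and $F_k$ by the corresponding value of $q$ for all $k>K$. This changes a squared error loss by at most twice the largest discrepancy removed. It changes an error rate loss only if that discrepancy is at least $|q-\frac12|$, which is almost surely positive. By lemma 2 and the convergence $F_k\to q(Z)$, the changes to CV and $\Gamma$ are uniformly negligible as $n\to\infty$ and then $K\to\infty$.

What remains is a quadratic in $\pi_1,\ldots,\pi_K$ in the first case, and $K+1$ averages in the second. Lemma 1 gives convergence of the coefficients and of the averages. ∎

Given $D_0>0$, the sequence that starts with block 0 has the same law as the sequence that starts with block 1. Hence, conditionally on $Z$ as well as unconditionally,

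$$EL(I_0,F_\pi)=\rho\,EL(I_0,G_\pi)+(1-\rho)\,EL(I_1,G_\pi).\tag{A.3}$$

The first expectation on the right is the true risk. The second measures disagreement with the nearest neighbour.

### A.3. An inequality for Poisson multiplicities

Write $G_\pi-q(Z)=\sum_{j\ge1}W_j\{I_j-q(Z)\}$, where the weights $W_j$ depend only on $\pi$ and $D_1,D_2,\ldots$. For a point mass at finite $k$, $kW_j$ is the number of the first $k$ terms that belong to block $j$.

*Lemma 4.* If $0\le\lambda\le1$ and $\pi$ is a point mass, then $E\sum_jW_j^2\ge EW_1$.

*Proof.* There is equality if $\lambda=0$ or $k=\infty$. Otherwise, for $a\ge1$, let

$$p_a=P(D_0\ge a)=\frac1{(a-1)!}\int_0^\lambda t^{a-1}e^{-t}\,dt,\qquad\tau=p_2/p_1 .$$

Let $Q_i$ be the position of the $i$th term within its own block. Then $k^2\sum_jW_j^2=\sum_{i\le k}(2Q_i-1)$. Given $Q_i=a$, we have $Q_{i+1}=a+1$ with probability $p_{a+1}/p_a$, and $Q_{i+1}=1$ otherwise. Therefore

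$$E(Q_{i+1}-1\mid Q_i=a)=\frac{a\,p_{a+1}}{p_a}=\frac{\int_0^\lambda t^ae^{-t}\,dt}{\int_0^\lambda t^{a-1}e^{-t}\,dt}.$$

By the Cauchy–Schwarz inequality this ratio is non-decreasing in $a$, so it is at least $\tau$. Since $Q_1=1$,

$$k^2E\sum_jW_j^2\ge k+2(k-1)\tau.$$

Next, comparing Poisson probabilities term by term gives $p_{a+1}\le\lambda p_a/(a+1)$. As $\lambda\le1$, it follows that $p_a\le2p_2/a!$ for $a\ge2$. Hence

$$k^2EW_1=k\sum_{a=1}^k\frac{p_a}{p_1}\le k+2k\tau\sum_{a=2}^k\frac1{a(a-1)}=k+2(k-1)\tau.\qquad∎$$

### A.4. Proofs of theorems 2 and 4

For squared error, (A.3) and the conditional independence of the marks give

$$\Gamma(\pi)=\sigma^2\Big\{1+E\sum_jW_j^2-2(1-\rho)EW_1\Big\}.\tag{A.4}$$

Thus $\Gamma(1)=2\rho\sigma^2$, $\Gamma(\infty)=\sigma^2$ and, by lemma 4,

$$\Gamma(k)\ge\sigma^2\{1+(2\rho-1)EW_1\}.$$

Also $EW_1>0$ for finite $k$, and $EW_1<1$ for $k\ge2$.

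If $\rho>\frac12$, then $k=\infty$ is the unique minimizer of $\Gamma(k)$. Lemma 3 and $k_n\to\infty$ imply that $\hat k\to\infty$ in probability. Lemma 2 then gives $E|\hat q_{\hat k}(Z\mid\mathcal T^*)-q(Z)|\to0$, so the classifier from a single resample is consistent. Wherever the bagged classifier differs from the Bayes classifier, so do at least half of the resamples. Its regret is therefore at most twice that for a single resample, which proves theorem 2(i).

If $\rho<\frac12$, then $k=1$ is the unique minimizer. It is an isolated point of a compact set on which $\Gamma$ is continuous, so lemma 3 gives $P(\hat k=1)\to1$. Consequently $P^*(\hat k\ne1)\to0$ in probability. Each datum belongs to the resample with probability $1-(1-1/n)^m\to1-e^{-l}>\frac12$. With probability tending to 1 it is therefore true, for every datum simultaneously, that more than half of the resamples both contain it and have $\hat k=1$. This proves theorem 2(ii).

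For theorem 4, rewrite (A.4) as

$$\Gamma(\pi)/\sigma^2=1-(1-\rho)^2+E\{W_1-(1-\rho)\}^2+E\sum_{j\ge2}W_j^2 .$$

Any mass at a finite $k\ge2$ makes the last term positive. The unique minimizer is therefore $\pi_1=1-\rho$, $\pi_\infty=\rho$. It is a weak limit of admissible vectors, so by lemma 3 and compactness $\hat\pi$ converges to it in probability. Lemma 2 now gives (3.2).

Consider $z$ with $\varepsilon=\varepsilon(z)<\frac12$. If the nearest resampled point has the majority mark, the limit in (3.2) favours that mark. If it has the minority mark, the minority's share is $1-\rho+\rho\varepsilon$, which exceeds $\frac12$ exactly when $\varepsilon>\varepsilon_\lambda$. So, with probability tending to 1, the resample votes with the Bayes classifier if $\varepsilon<\varepsilon_\lambda$ or $\varepsilon=0$, and with its nearest point if $\varepsilon>\varepsilon_\lambda$.

The $j$th nearest original datum is the nearest resampled point with probability

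$$\{1-(j-1)/n\}^m-(1-j/n)^m\to(1-e^{-l})e^{-l(j-1)}.$$

By (A.1), when $\varepsilon>\varepsilon_\lambda$ the bagged minority vote converges in distribution to the series defining $R(l,\varepsilon)$. This series has no atoms if $\varepsilon>0$. To see this, condition on all but $r$ of its terms, chosen so far apart that their subset sums are distinct; every atom then has mass at most $(1-\varepsilon)^r$. The local regret therefore tends to $R(l,\varepsilon)$, and bounded convergence completes the proof. ∎

### A.5. Proofs of theorems 3 and 1

Fix $z$ with $\varepsilon=\varepsilon(z)<\frac12$. Let $\alpha_k$ be the probability that $I(G_k>\frac12)$ and $I_1$ are both the minority mark. Let $\beta_k$ be the probability that the first is the minority mark and the second is not. By (A.3), the contribution to $\Gamma(k)$ at $z$ is

$$\rho\{\varepsilon+(1-2\varepsilon)(\alpha_k+\beta_k)\}+(1-\rho)(\varepsilon-\alpha_k+\beta_k)=\varepsilon+2\rho(\varepsilon_\lambda-\varepsilon)\alpha_k+(1-2\rho\varepsilon)\beta_k.\tag{A.5}$$

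It vanishes if $\varepsilon=0$, so suppose that $\varepsilon>0$. The coefficient of $\beta_k$ is positive, and $0\le\alpha_k\le\varepsilon$. We have $(\alpha_1,\beta_1)=(\varepsilon,0)$ and $(\alpha_\infty,\beta_\infty)=(0,0)$.

For finite $k$ we have $\alpha_k>0$, because the first $k$ marks may all be the minority mark. For finite $k\ge2$ we have $(\alpha_k,\beta_k)\ne(\varepsilon,0)$. Indeed, the first $k$ blocks may all have length 1, and the vote then differs from $I_1$ for some configuration of marks.

Under the condition of part (i), (A.5) and (2.3) show that $k=\infty$ uniquely minimizes $\Gamma(k)$. Under that of part (ii), they show that $k=1$ does. The conclusions follow as in Appendix A.4, using its last paragraph for the limiting regret in part (ii).

In part (iii), $\Gamma(1)=\rho\,\mathrm{err}_{\rm NN}<\mathrm{err}_{\rm Bayes}=\Gamma(\infty)$. By lemma 3 there is a fixed $K$ with $P(\hat k\le K)\to1$. Choose $T$ so that a Poisson($Tl$) variable is at least $K$ with probability exceeding $\frac34$. If the $T$ original data nearest to $z$ all have the minority mark, then a fraction at least $\frac34-o_p(1)$ of the resamples vote for that mark. By (A.1), the lower limit of the regret is at least $E[\{1-2\varepsilon(Z)\}\varepsilon(Z)^T]>0$.

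Theorem 1 is the case $\lambda=0$ of the arguments for theorems 2(i) and 3(i). The unbagged classifier corresponds to a single without-replacement resample with $m=n$. ∎

### A.6. Proof of theorem 5

For $\mu$-almost every $z$, the ratio $\mu\{B(z,r)\}/r^d$ is bounded above for all $r$ and bounded away from 0 for small $r$. Let $r_1\le r_2\le\cdots$ be the distances from such a $z$ to the members of a training set, after deleting copies of the validation point. Here $m/n\to l>0$. Combine (A.2) with the monotonicity of $A$ and the bound $P(\min U_i<\theta/n)\le\theta$. For large $C=C(z)$ and large $n$ we obtain, with probability arbitrarily close to 1,

$$r_k^d\ge k/(Cn)\ \text{ for all }k,\qquad r_k^d\le Ck/n\ \text{ for }k\le n/C.\tag{A.6}$$

Put $\nu=nh^d$ and $g_k=\exp(-r_k^2/h^2)$, with $g_k=0$ beyond the last member.

*Large bandwidths.* Suppose that $\nu\ge H$, with $H$ large, and that $h\le h_n$. Under (A.6), $\sum g_k\ge c\nu$ and $g_k\le\exp[-\{k/(C\nu)\}^{2/d}]$. The deleted copies therefore alter the estimator by $O_p(1/H)$.

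Summation by parts expresses the estimator as $\sum\pi_k\hat q_k$, where $\pi_k=k(g_k-g_{k+1})/\sum_jg_j$. The mass of $\pi$ on $k\le K$ is at most $K/(cH)$. Its mass on $k>nh_n^{d/2}$ tends to 0 uniformly, because $nh_n^{d/2}/\nu\ge h_n^{-d/2}\to\infty$. Lemma 2 applies to the remaining values of $k$.

Hence, as $n\to\infty$ and then $H\to\infty$, the criterion approaches $\sigma^2$ in probability, uniformly over these bandwidths. At $h=0$ it converges to $2\rho\sigma^2<\sigma^2$. We can thus fix $H$ so that $P(n\hat h^d>H)<\frac1{32}$ for large $n$. By Markov's inequality, the event

$$P^*(n\hat h^d>H)\le\tfrac18\tag{A.7}$$

has probability at least $\frac34$.

*Small bandwidths.* Under (A.6), if $K$ is large then $\sum_{k>K}g_k<g_1$ for all $0<\nu\le H$. Also, for large $T$, the first $K$ members of the resample are copies of the $T$ nearest original data with probability close to 1.

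Let $\mathcal G_n$ be the set of $z$ at which, in at least three-quarters of the resamples, the $T$ nearest original data carry more than half of the kernel weight for every $\nu\le H$. This set depends only on $Z_1,\ldots,Z_n$. The preceding remarks show that $\liminf_nE\mu(\mathcal G_n)\to1$ as $T\to\infty$.

Choose $\theta>0$ so that $\mathcal A=\{z:\theta\le\varepsilon(z)\le\frac12-\theta\}$ has positive measure. Fix $T$ so that, for large $n$, $\mu(\mathcal A\cap\mathcal G_n)\ge\frac12\mu(\mathcal A)$ with probability at least $\frac34$. Let $X_n$ be the measure of those $z\in\mathcal A\cap\mathcal G_n$ whose $T$ nearest data all have the minority mark at $z$.

Given the positions, $X_n$ has mean at least $\theta^T\mu(\mathcal A\cap\mathcal G_n)-o_p(1)$, by (A.1). Its conditional variance is at most the $\mu\times\mu$-measure of the pairs that share one of their first $T$ neighbours, which is $o_p(1)$. On the event (A.7), at least five-eighths of the resamples vote for the minority at each point counted by $X_n$. The lower limit of the regret is therefore at least $\frac12\theta^{T+1}\mu(\mathcal A)>0$. ∎

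### A.7. Proof of theorem 6

Let $y^0$ be the vector of marks. For $y$ in the library, let $\Delta(y)$ be the proportion of indices $j\le N$ with $y_j\ne y_j^0$. Let $\delta(y)$ be the $\mu$-measure of the set on which the classifiers $y$ and $y^0$ differ. We first show that

$$\max_y|\delta(y)-\Delta(y)|\to0\quad\text{in probability}.\tag{A.8}$$

The argument bounds a selection effect by a mutual information, as in Russo and Zou (2016).

Note that $N/n\to1-\rho$ in probability, where $\rho=e^{-l}$. Condition on $N$ and on the ordered multiplicities, which, given $N$, are independent of the ordered data. The variables $U_j=\mu\{(-\infty,z_j]\}$ are uniform order statistics. Put $U_0=0$, $U_{N+1}=1$ and

$$\delta'(y)=\tfrac12\sum_{j:\,y_j\ne y^0_j}(U_{j+1}-U_{j-1}).$$

Then $|\delta(y)-\delta'(y)|$ is at most the mass of the two unbounded gaps, plus the sum over the other gaps of the absolute difference between the masses of their left and right halves. Approximate the density within $\theta$ in $L_1$ by a step function. The gaps containing none of its jumps contribute at most $\theta$. The remaining gaps are bounded in number, and their masses tend to 0. Hence $\max_y|\delta(y)-\delta'(y)|\to0$ in probability.

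Given $U=(U_1,\ldots,U_N)$, the marks are independent with means $\tilde q(U_j)$, for a fixed measurable $\tilde q:[0,1]\to[0,1]$. Let $\mathcal H$ denote the binary entropy function. By subadditivity of entropy, the mutual information $\mathcal I$ between $U$ and $y^0$ satisfies

$$\mathcal I\le\sum_{j=1}^N\big[\mathcal H\{E\tilde q(U_j)\}-E\mathcal H\{\tilde q(U_j)\}\big].$$

Now $N^{-1}\sum_jE|\tilde q(U_j)-E\tilde q(U_j)|\to0$. For continuous $\tilde q$ this follows from $\operatorname{var}(U_j)\le1/N$. The general case follows by $L_1$-approximation, since $N^{-1}\sum_jE|u(U_j)|=\int_0^1|u|$ for every $u$. As $\mathcal H$ is uniformly continuous, $\mathcal I=o(N)$.

Let $P_0$ be the law under which $U$ and $y^0$ are independent, with their actual marginals. Given $y^0$ the library is fixed. Under $P_0$, each $\delta'(y)$ is then a linear combination of the $N+1$ uniform spacings, with coefficients in $[0,1]$ that sum to $N\Delta(y)$. Represent the spacings as normalized exponential variables, and apply Bernstein's inequality and a union bound. For the event $\mathcal E=\{\max_y|\delta'(y)-\Delta(y)|>\theta\}$ and large $n$, this gives $P_0(\mathcal E)\le4\exp(b_n-c_\theta N)$, where $c_\theta>0$. The data processing inequality for relative entropy yields

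$$P(\mathcal E)\le\frac{\mathcal I+\log2}{\log\{1/P_0(\mathcal E)\}}\to0,$$

which proves (A.8).

On the $N$ data that appear in the resample, $y$ makes $N\Delta(y)$ errors and $y^0$ makes none. Given the design, the other $n-N$ data are independent of the library. By Hoeffding's inequality and a union bound, the number of them at which $y$ and $y^0$ differ is $(n-N)\delta(y)+o_p(n)$, uniformly in $y$. The selected $\hat y$ makes no more errors than $y^0$, so

$$0\ge(1-\rho)\Delta(\hat y)-\rho\,\delta(\hat y)-o_p(1)=(1-2\rho)\,\delta(\hat y)-o_p(1).$$

Since $\rho<\frac12$, we have $\delta(\hat y)\to0$ in probability. Thus, at a new datum, all but a fraction $o_p(1)$ of the resamples vote with their nearest point. In a fraction tending to $1-\rho>\frac12$ of the resamples, that point is the nearest original datum. ∎

### A.8. Proofs of theorem 7 and the corollaries

Lemma 3 for scheme (c), together with (A.4), gives

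$$S_n\{\hat q_1(\cdot\mid\mathcal T^*)\}\to2e^{-l}\sigma^2\tag{A.9}$$

in probability and, by boundedness, in mean. Jensen's inequality and (4.1) imply that $S_n(\bar q)\le2e^{-l}\sigma^2+o_p(1)$, whereas $S_n(q)\to\sigma^2$. Theorem 7 follows from the triangle inequality.

For corollary 1, the order selected from the original sample diverges in probability. Including a datum in its own training set changes $\hat q_k$ by at most $1/k$. Lemma 2 therefore shows that both the true and the apparent errors converge to $\sigma^2$.

In a resample, $\lambda\ge\frac34>\log2$, so $P(\hat k=1)\to1$. When $\hat k=1$ the error at every resampled point is 0. By (A.9) the bias correction tends to $2\sigma^2/e$. The leave-one-out bootstrap estimator equals

$$(1-1/n)^{-n}E^*S_n\{\hat q_1(\cdot\mid\mathcal T^*)\}+o_p(1),$$

which tends to $2\sigma^2$. The three limits follow.

For corollary 2, lemmas 1–3 hold with $D_0=0$ and with the other multiplicities unchanged. Hence (A.4) and the left-hand side of (A.5) hold with $\rho$ replaced by 1. In both cases $k=\infty$ uniquely minimizes $\Gamma(k)$, and consistency follows as for theorem 2(i). ∎
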